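# SIMULATION-FREE DIFFUSION LOSSES FOR STATE-DEPENDENT DIFFUSION COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The diffusion loss for a nonlinear PDE can be evaluated along any semimartingale with the correct quadratic variation. Recent work uses this freedom to replace path simulation by Brownian bridges. That construction requires a diffusion coefficient independent of the state, and its authors leave the state-dependent case open.

We treat this case for Lipschitz coefficients, without ellipticity and with constants independent of the dimension. We construct a bridge with exactly the required quadratic variation whose $n$ grid states can be sampled exactly in $\log_2\log n+O(1)$ parallel rounds of coefficient evaluations. With a larger drift, one round suffices, the states are Gaussian, and the discretized loss remains consistent. A lower bound shows that this trade-off between drift and rounds is optimal, including its leading constant. We also confine the entire path to the domain, so that a boundary anchor is the true first exit point, and prove that the resulting loss is valid at a fixed window length.

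## 1 INTRODUCTION

Neural PDE solvers typically minimize either a pointwise residual (Raissi et al., 2019) or a residual integrated along random paths (E et al., 2017; Nüsken & Richter, 2023). The second approach needs no Hessians, but its paths are usually generated one time step after another. We determine how much of this sequential work is necessary.

On an open set $\Omega\subset\mathbb R^d$, consider
$$
\begin{aligned}
(\partial_t+L)V+h(x,t,V,\sigma^\top\nabla V)&=0&&\text{on }\Omega\times[0,T),\\
V(\cdot,T)=f\ \text{ on }\Omega,\qquad V&=g&&\text{on }\partial\Omega\times[0,T],
\end{aligned}\tag{1}
$$
where $L=\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)+b\cdot\nabla$ and all coefficients and data are continuous. For $\varphi\in C^{2,1}(\mathbb R^d\times[0,T])$, let $\rho_\varphi$ be the left-hand side of the PDE evaluated at $\varphi$, and put $F_\varphi=b\cdot\nabla\varphi+h(\cdot,\cdot,\varphi,\sigma^\top\nabla\varphi)$.

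Take a time window of length $\ell\le T$, which we shift to $[0,\ell]$. If a continuous semimartingale $Z$ satisfies
$$\mathrm d\langle Z\rangle_s=\sigma\sigma^\top(Z_s,s)\,\mathrm ds,\tag{2}$$
then Itô's formula gives
$$R:=\varphi(Z_\ell,\ell)-\varphi(Z_0,0)-\int_0^\ell\nabla\varphi\cdot\mathrm dZ_s+\int_0^\ell F_\varphi\,\mathrm ds=\int_0^\ell\rho_\varphi(Z_s,s)\,\mathrm ds.\tag{3}$$
The loss is $\mathbb E[R^2]$ plus terminal and boundary penalties. In computations, $R$ is replaced by $\widehat R$, which uses left-point sums on the nodes $s_j=j\ell/n$ for the two integrals defining $R$. Only the *skeleton* $(Z_{s_0},\dots,Z_{s_n})$ is then needed.

Anonymous (2027) observed that (3) leaves the drift of $Z$ free, and used Brownian bridges to sample the skeleton in closed form when $\sigma=\sigma(t)$. Their App. D.5 asks whether a simulation-free sampler exists for state-dependent $\sigma$. It also notes that their bridges can leave $\Omega$ before reaching the boundary anchor.

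Our starting point is that the free drift can also make a Picard iteration terminate. We force each Picard correction to vanish on the time grid computed so far. Later iterations then repair the quadratic variation without changing any state already sampled. The grid size can be almost squared in each iteration while the total drift stays finite. This leads to three results.

- **Exact sampling** (Theorem 2.2). For state-dependent $\sigma$, a skeleton with prescribed endpoints takes $\log_2\log n+O(1)$ rounds, and $\mathbb E|\widehat R-R|^2=O(n^{-1})$. A one-round Gaussian version has error $O(n^{-1/2})$.
- **Exact confinement** (Theorem 2.4 and Proposition 2.5). A test at the nodes alone yields the skeleton of a process that stays in $\Omega$ until it reaches its anchor. The resulting loss vanishes only at solutions.
- **Optimality** (Theorem 2.7). Among samplers with bounded drift and polynomially many evaluations that work in every dimension, $(1+o(1))\log_2\log n$ rounds is best possible.

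### 1.1 Related work

**Path-based losses.** The diffusion loss is due to Nüsken & Richter (2023). The free-drift identity (3), boundary anchors and chained bridges are due to Anonymous (2027), the closest work to ours. Park & Tu (2025) and Seo et al. (2026) reduce discretization bias along sequentially simulated paths. Zhao & Long (2026) analyze stochastic residuals assuming exact diffusion samples.

**Bridges and exact simulation.** The linear pinning drift appears in Durham & Gallant (2002) and Delyon & Hu (2006), and Whitaker et al. (2017) apply it around a deterministic curve. For state-dependent $\sigma$, these bridges are approximated by time stepping. Exact simulation (Beskos & Roberts, 2005; Blanchet & Zhang, 2020) was recently achieved at finite expected cost for multivariate diffusions and bridges by Blanchet et al. (2026). They assume uniform ellipticity and $C_b^1$ coefficients, use rejection sampling built on short transitions, and allow constants that depend on $d$. Their task is harder than ours, since their drift is prescribed.

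**Parallel sampling.** Picard iteration gives approximate parallel samplers (Shih et al., 2023), with polylogarithmically or logarithmically many rounds (Anari et al., 2024; Zhou & Sugiyama, 2024). We combine it with the principle of the Lévy–Ciesielski construction that refinements vanish on coarser grids, and with rapidly shrinking scales as in Nash–Moser iteration.

**Lower bounds on rounds.** Instances that reveal one level per round go back to Karp et al. (1988) and Nemirovski (1994). Round lower bounds for sampling a prescribed distribution are given by Zhou et al. (2024), Kou & Wang (2026) and Dogariu (2026). In our problem the algorithm may choose its own target law, so a different test is needed.

## 2 SIMULATION-FREE SAMPLING WITH STATE-DEPENDENT DIFFUSION

Matrix norms are Frobenius norms. We assume throughout that
$$\|\sigma(x,t)-\sigma(y,s)\|\le\Lambda\big(\|x-y\|+|t-s|^{1/2}\big).\tag{4}$$
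The coefficient may be degenerate and unbounded.

**Definition 2.1** (Drift budget and rounds)**.** A path law is *admissible* if it is the law of a continuous semimartingale satisfying (2). It has *drift budget* $K$ if this semimartingale can be chosen so that its finite-variation part has expected total variation at most $K$. A *round* is a batch of evaluations of $\sigma$ whose locations are all chosen before any of their values is seen.

Some control of the drift is needed for the question to be meaningful. With enough drift, an admissible process can be forced through any deterministic skeleton. Sampling is then trivial, but $\widehat R$ no longer detects the second-order term of the PDE.

### 2.1 Pinned Picard bridges

A *guide* is an absolutely continuous curve $\gamma:[0,\ell]\to\mathbb R^d$ with
$$\Gamma:=1+\|\sigma(\gamma_0,0)\|+\|\dot\gamma\|_{L^{4/3}}<\infty.$$
Its endpoints are the anchors. Examples are a segment and a polygon routed around obstacles.

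A *schedule* is a sequence of powers of two with
$$n_1=m,\qquad 2n_k\le n_{k+1}\le 2^{4-k}n_k^2.\tag{5}$$
We call $m$ the number of hops. Let $\mathcal P_k$ be the uniform grid of mesh $\Delta_k=\ell/n_k$, and let $\lfloor s\rfloor_k$ be $s$ rounded down to a multiple of $\delta_k:=2^{-k}\Delta_{k+1}$. On each cell $[u,v)$ of $\mathcal P_k$, define the *pinned integral*
$$\mathcal I_k(H)_t=(v-t)\int_u^t\frac{H_s}{v-s}\,\mathrm dW_s,$$
and set it to zero at $t=\ell$. It vanishes on $\mathcal P_k$. Starting from $Z^0=\gamma$ and $H^0=0$, iterate
$$H^k_s=\sigma\big(Z^{k-1}_{\lfloor s\rfloor_k},\lfloor s\rfloor_k\big),\qquad Z^k=Z^{k-1}+\mathcal I_k(H^k-H^{k-1}).\tag{6}$$
All levels use the same Brownian motion $W$.

**Theorem 2.2** (Exact sampling)**.** *Let $\gamma$ be a guide and let $m<n$ be powers of two. For every schedule with $n_1=m$, the iterates (6) converge to a continuous process $Z$ with the following properties.*

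*(i) $Z$ is admissible, equals $\gamma$ on $\mathcal P_1$, and has drift budget $C\Gamma\sqrt m$, where $C$ depends only on $\Lambda$ and $T$.*

*(ii) $Z=Z^k$ on $\mathcal P_{k+1}$ for every $k$. For a suitable schedule, the $n$-step skeleton of $Z$ is sampled exactly from finitely many Gaussian vectors and at most $4n\log_2n$ evaluations of $\sigma$, in*
$$J\le1+\log_2\frac{\log n}{\log(2m)}\tag{7}$$
*rounds. If $n\le8m^2$, then $J=1$ and the skeleton is Gaussian.*

*(iii) If $\nabla\varphi$ and $F_\varphi$ satisfy a bound of the form (4) with constant $\Lambda'$, then*
$$\mathbb E|\widehat R-R|^2\le C'm/n,\qquad C'=C'(\Lambda,\Lambda',\Gamma,T).\tag{8}$$

The proof is in App. B.2. Each round consists of one batch of evaluations and one cumulative sum, as described in App. C.1.

*Remark 2.3* (Special cases). For constant $\sigma$, a linear guide and $m=1$, all corrections after the first vanish and $Z$ is the Brownian bridge. For general $\sigma$ and $m=1$, two rounds give $n=256$, three give $n=131072$, and four give $n=2^{34}$. The choice $n=8m^2$ gives a Gaussian skeleton in closed form, as the definition of "simulation-free" in Anonymous (2027) requires, and (8) is then $O(n^{-1/2})$.

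### 2.2 Bridges that stay in the domain

Assume now that $\|\sigma\|\le M$. For bounded $\Omega$ this is no restriction, since $\sigma$ can be composed with the projection onto a ball containing $\Omega$. Define the radius
$$\varrho(t)=\kappa\,(\ell/m)^{1/12}\min\{t,\ell-t,\ell/m\}^{1/3}.$$

**Theorem 2.4** (Exact confinement)**.** *There is $\kappa=\kappa(M,T)$ for which the following holds. Draw a skeleton as in Theorem 2.2(ii), and accept it if $\|Z_{s_j}-\gamma_{s_j}\|\le\varrho(s_j)$ for all $j$. The acceptance probability is at least $1/2$. The accepted vector is exactly the skeleton of an admissible law under which, almost surely,*
$$\|Z_t-\gamma_t\|\le2\varrho(t)\qquad\text{for all }t\in[0,\ell].\tag{9}$$
*This law has drift budget $C(\Lambda,M,T)\Gamma\sqrt m$. Under the hypothesis of Theorem 2.2(iii), it satisfies (8) with a constant that may also depend on $\varphi$, $\gamma$ and the coefficients, but not on $m$ or $n$.*

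The proof is in App. B.3. We say that the tube *fits* if $\operatorname{dist}(\gamma_t,\Omega^c)>2\varrho(t)$ for $0<t<\ell$. If it fits, $\gamma_0\in\Omega$ and $\gamma_\ell\in\partial\Omega$, then the first exit occurs exactly at time $\ell$ and at the point $\gamma_\ell$.

Such guides exist on every bounded connected Lipschitz domain. By the interior cone property, any $z\in\partial\Omega$ and $x\in\Omega$ are joined by a polygon $c:[0,1]\to\overline\Omega$ with $c(0)=z$, $c(1)=x$ and $\operatorname{dist}(c(u),\Omega^c)\ge c_0u$ for some $c_0>0$. For $0<\varepsilon\le\ell$, the curve
$$\gamma_t=c\big(\min\{1,((\ell-t)/\varepsilon)^{1/3}\}\big)\tag{10}$$
has $\dot\gamma\in L^{4/3}$, and its tube fits for all large $m$.

To define the loss, fix $\ell$ and draw $(t_0,\gamma,m,n)$ at random, with window $[t_0,(t_0+\ell)\wedge T]$ and a tube that fits. Call this design *exhaustive* if, for every $(x,t)\in\Omega\times[0,T)$ and $\varepsilon>0$, the event
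$$|t_0-t|<\varepsilon,\qquad m>1/\varepsilon,\qquad \operatorname{Leb}\{s:\|\gamma_s-x\|>\varepsilon\}\le\varepsilon$$
has positive probability. Mixtures of the guides (10) give exhaustive designs made of exit bridges alone.

**Proposition 2.5** (Validity at a fixed window length)**.** *Use the laws of Theorem 2.4 with an exhaustive design, and let $\rho_\varphi$ be bounded on $\Omega\times[0,T]$. Let $\mathcal L_T,\mathcal L_b$ be the mean-square terminal and boundary errors under laws of full support, and let $\alpha_T,\alpha_b>0$. Then $\mathbb E[R^2]+\alpha_T\mathcal L_T+\alpha_b\mathcal L_b=0$ if and only if $\varphi$ solves (1). The same holds if $g$ replaces $\varphi$ at boundary anchors in (3).*

*Remark 2.6* (Admissibility alone is not enough). Proposition 2.4 of Anonymous (2027) asserts validity for every admissible law, but its proof lets the window shrink. At a fixed window length, a condition on the sampler is needed.

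Take $\Omega=\mathbb R$, $\sigma=1$, $b=h=f=0$ and $\varphi=(t-T)x$. Then $\mathcal L_T=0$ and $\rho_\varphi=x$. On each window, shifted to $[0,\ell]$, use
$$Z_t=z_0+W_t-\frac{2t}{\ell^2}\int_0^\ell(z_0+W_s)\,\mathrm ds.$$
In the filtration enlarged by $\int_0^\ell W_s\,\mathrm ds$, the process $W$ is a semimartingale with the integrable drift $3(\ell-t)^{-2}\int_t^\ell(W_s-W_t)\,\mathrm ds$. Hence $Z$ is admissible. Yet $R=\int_0^\ell Z_s\,\mathrm ds=0$ for every anchor, although $\varphi$ is not a solution.

### 2.3 The number of rounds is optimal

The next result allows arbitrary computation between rounds. The target law may depend on both $\sigma$ and $n$.

**Theorem 2.7** (Lower bound)**.** *There is an absolute constant $C$ with the following property. For every power of two $n\ge4$ and all $K,N\ge1$, there is a dimension $d\le n\log_2n$ in which the following holds.*

*Suppose a randomized algorithm makes at most $N$ evaluations in $J$ rounds. Suppose that, for every time-independent $\sigma$ with $\|\sigma\|\le1$ and $\Lambda\le1$, its output is within total variation distance $1/2$ of the $n$-step skeleton of some admissible law on $[0,1]$ that starts at $0$ and has drift budget $K$. Then*
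$$J\ge\log_2\frac{\log n}{\log(K\log(nN))}-C.\tag{11}$$

The proof is in App. B.4.

*Remark 2.8* (Matching bounds). Fix $c\ge2$. Let $J^\star(n,K)$ be the least number of rounds that suffices for this task in every dimension with $N=n^c$. Apply Theorem 2.2 with $\gamma\equiv0$ and $m$ of order $K^2$, and compare (7) with (11). For an absolute constant $K_0$, as $n\to\infty$,
$$
J^\star(n,K)=\begin{cases}\log_2\log n+O(\log\log\log n)&\text{for fixed }K\ge K_0,\\[2pt] \log_2\dfrac{\log n}{\log K}+O(1)&\text{for }\log n\le K\le\sqrt n.\end{cases}
$$
In particular, a bounded number of rounds is possible if and only if the drift budget grows at least as a power of $n$.

## 3 CONCLUSION

State dependence of the diffusion coefficient does not force the diffusion loss back to time stepping. Pinned Picard corrections give exact skeletons with prescribed anchors, and a test at the nodes removes excursions from the domain. In high dimension, the cost of state dependence is either about $\log_2\log n$ rounds or a growing drift, with the trade-off given in Remark 2.8.

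## REPRODUCIBILITY STATEMENT

The results are theoretical, and no experiments are reported. App. B states the external results used and gives the proofs. App. C specifies the sampler.

## REFERENCES

N. Anari, S. Chewi, and T.-D. Vuong. Fast parallel sampling under isoperimetry. *COLT*, 2024.

Anonymous. A simulation-free diffusion-based method for solving nonlinear PDEs. Submitted to *ICLR*, 2027.

A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Annals of Applied Probability*, 15, 2005.

J. Blanchet, J. Jin, and H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330, 2026.

J. Blanchet and F. Zhang. Exact simulation for multivariate Itô diffusions. *Advances in Applied Probability*, 52, 2020.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

B. Delyon and Y. Hu. Simulation of conditioned diffusion and application to parameter estimation. *Stochastic Processes and their Applications*, 116, 2006.

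E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.

G. B. Durham and A. R. Gallant. Numerical techniques for maximum likelihood estimation of continuous-time diffusion processes. *Journal of Business & Economic Statistics*, 20, 2002.

W. E, J. Han, and A. Jentzen. Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations. *Communications in Mathematics and Statistics*, 5, 2017.

H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems: Filtering and Control*, 1985.

R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36, 1988.

Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

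N. Nüsken and L. Richter. Interpolating between BSDEs and PINNs: deep learning for elliptic and parabolic boundary value problems. *Journal of Machine Learning*, 2, 2023.

S. Park and S. Tu. Integration matters for learning PDEs with backward SDEs. *NeurIPS*, 2025.

M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks. *Journal of Computational Physics*, 378, 2019.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.

J. Seo, S. Lee, and J. Y. Lee. Unbiased and second-order-free training for high-dimensional PDEs. *ICML*, 2026.

A. Shih, S. Belkhale, S. Ermon, D. Sadigh, and N. Anari. Parallel sampling of diffusion models. *NeurIPS*, 2023.

G. A. Whitaker, A. Golightly, R. J. Boys, and C. Sherlock. Improved bridge constructs for stochastic differential equations. *Statistics and Computing*, 27, 2017.

Z. Zhao and J. Long. Deep stochastic residual methods for fully nonlinear parabolic equations. arXiv:2607.16730, 2026.

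H. Zhou and M. Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. arXiv:2412.07435, 2024.

H. Zhou, B. Wang, and M. Sugiyama. The adaptive complexity of parallelized log-concave sampling. arXiv:2408.13045, 2024.

## A SETTING AND NOTATION

We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ and $\|\cdot\|_{\rm op}$ for the operator norm. The $a$-Hölder seminorm of a path is $[Y]_a$. For a process $\beta$, put
$$\|\beta\|_*=\Big(\int_0^\ell\|\beta_t\|_4^{4/3}\,\mathrm dt\Big)^{3/4},\qquad\text{so that}\qquad\mathbb E\int_0^\ell\|\beta_t\|\,\mathrm dt\le T^{1/4}\|\beta\|_*.$$
Cells are half-open, and $\Delta t=\ell/n$. The constant $C$ may change from line to line. It depends only on $\Lambda,T$ in App. B.2, and also on $M$ in App. B.3.

## B PROOFS

### B.1 Standard tools and the pinned integral

We use Hoeffding's inequality and the following facts. None of their constants depends on $d$.

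1. *Martingale inequalities* (Revuz & Yor, 1999, Ch. IV). For $p\ge2$, $\|\int H\,\mathrm dW\|_p\le c_p(\int\|H_s\|_p^2\,\mathrm ds)^{1/2}$. Lenglart's inequality gives $\mathbb E\|\int H\,\mathrm dW\|\le3\,\mathbb E(\int\|H_s\|^2\mathrm ds)^{1/2}$.
2. *Kolmogorov's criterion* (ibid., Ch. I). If $Y$ is continuous on $[0,\ell]$ and $\|Y_t-Y_s\|_p\le B|t-s|^a$, then $\|[Y]_{a'}\|_p\le C(a,a',p,T)B$ for $0<a'<a-1/p$.
3. *Finite-entropy Girsanov theorem* (Föllmer, 1985). If $\mathbb Q$ has finite entropy relative to Wiener measure $\mathbb P$, there is an adapted $u$ such that $W-\int u\,\mathrm ds$ is a $\mathbb Q$-Brownian motion and $\mathbb E_{\mathbb Q}\int\|u\|^2\mathrm ds\le2\,\mathrm{KL}(\mathbb Q\,|\,\mathbb P)$.
4. *Gaussian matrices* (Davidson & Szarek, 2001). A standard Gaussian $n\times d$ matrix has operator norm at most $\sqrt n+\sqrt d+y$ with probability at least $1-e^{-y^2/2}$.

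**Lemma B.1.** *Let $p\ge2$, let $H$ be progressively measurable, and put $Y=\mathcal I_k(H)$. Suppose $\|H_s\|_p\le e$ on a cell $[u,v)$ of $\mathcal P_k$. Then $Y$ is continuous on $[u,v]$ and satisfies $\mathrm dY=H\,\mathrm dW+\alpha\,\mathrm dt$ there, with*
$$\|Y_t\|_p\le c_pe\min\{t-u,v-t\}^{1/2},\qquad\|\alpha_t\|_p\le c_pe\,(v-t)^{-1/2}.$$
*If $\|H_s\|_p\le e$ on the whole window, then $\|Y_t-Y_s\|_p\le3c_pe\min\{|t-s|,\Delta_k\}^{1/2}$.*

*Proof.* The first bound follows from
$$(v-t)^2\int_u^t(v-s)^{-2}\mathrm ds=\frac{(v-t)(t-u)}{v-u}.$$
The product rule gives the differential on $[u,v)$ with $\alpha_t=-Y_t/(v-t)$, and hence the second bound. Since $\alpha$ is almost surely integrable, $Y$ has a limit at $v$. This limit is zero by the first bound.

For $s<t$ in one cell, the martingale part contributes at most $c_pe\sqrt{t-s}$ to the increment, and the drift at most $2c_pe\sqrt{t-s}$. For $s,t$ in different cells, apply the first bound to $Y_s$ and $Y_t$ separately. □

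### B.2 Proof of Theorem 2.2

Put $D^k=H^k-H^{k-1}$ and $Y^k=\mathcal I_k(D^k)$, and let $\alpha^k$ be the drift of $Y^k$. Let $e_k(t)$ be the supremum of $\|D^k_s\|_4$ over the cell of $\mathcal P_k$ containing $t$. Put $S_k=\sum_{j\le k}\sup_te_j(t)$. By (4), $S_1\le C\Gamma$.

**Step 1: the coefficients converge.** Let $s,t$ lie in a cell $I$ of $\mathcal P_{k+1}$, and put $s'=\lfloor s\rfloor_{k+1}$ and $s''=\lfloor s\rfloor_k$. Both points lie in $I$, and $0\le s'-s''\le\delta_k$. Moreover,
$$Z^k_{s'}-Z^{k-1}_{s''}=Y^k_{s'}+\sum_{j<k}(Y^j_{s'}-Y^j_{s''})+\gamma_{s'}-\gamma_{s''}.$$
By (4) and Lemma B.1,
$$e_{k+1}(t)\le C\Big(\sqrt{\Delta_k}\,e_k(t)+\sqrt{\delta_k}\,(1+S_k)+\int_I\|\dot\gamma\|\Big).\tag{12}$$
We have $\delta_k\le\Delta_k\le2^{1-k}T$ and $\int_I\|\dot\gamma\|\le\Delta_{k+1}^{1/4}\Gamma$. Hence
$$S_{k+1}\le(1+C2^{-k/2})S_k+C2^{-k/4}\Gamma,$$
which implies
$$\sup_kS_k\le C\Gamma.\tag{13}$$

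**Step 2: the drifts are summable.** Let $a_k=\Delta_k^{-1/2}\|e_k\|_{L^{4/3}}$. Since $\int_u^v(v-t)^{-2/3}\mathrm dt=3\Delta_k^{1/3}$ on each cell, Lemma B.1 gives $\|\alpha^k\|_*\le Ca_k$.

By Jensen's inequality, the last term in (12), as a function of $t$, has $L^{4/3}$ norm at most $\Delta_{k+1}\Gamma$. Taking $L^{4/3}$ norms in (12) and using (13) gives
$$a_{k+1}\le C\Big(\frac{\Delta_k}{\sqrt{\Delta_{k+1}}}\,a_k+\sqrt{\frac{\delta_k}{\Delta_{k+1}}}\,\Gamma+\sqrt{\Delta_{k+1}}\,\Gamma\Big)\le C2^{-k/2}(a_k+\Gamma).$$
The last step uses (5), which gives $\Delta_k/\sqrt{\Delta_{k+1}}=\sqrt{\ell n_{k+1}}/n_k\le4\sqrt T\,2^{-k/2}$.

Now $a_1\le C\Gamma\sqrt m$, and $C2^{-k/2}\le1/2$ beyond an index depending only on $\Lambda,T$. Thus $\sup_ka_k\le C\Gamma\sqrt m$. Inserting this into the recursion and summing yields
$$\sum_k\|\alpha^k\|_*\le C\Gamma\sqrt m.\tag{14}$$

**Step 3: the limit is admissible.** By Lemma B.1,
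$$Z^k_t=\gamma_t+\int_0^t\sum_{j\le k}\alpha^j_s\,\mathrm ds+\int_0^tH^k_s\,\mathrm dW_s.$$
By (13), $H^k_s$ converges in $L^4$, uniformly in $s$, to some $H_s$ with $\|H_s\|_4\le C\Gamma$. By (14), $\beta=\dot\gamma+\sum_j\alpha^j$ satisfies $\|\beta\|_*\le C\Gamma\sqrt m$. Therefore $Z^k_t$ converges in $L^4$, uniformly in $t$, to the continuous semimartingale
$$Z_t=\gamma_0+\int_0^t\beta_s\,\mathrm ds+\int_0^tH_s\,\mathrm dW_s.$$
Lemma B.1 and (13) also give
$$\|(Z-\gamma)_t-(Z-\gamma)_s\|_4\le C\Gamma|t-s|^{1/2}.\tag{15}$$
It follows that $Z^{k-1}_{\lfloor s\rfloor_k}\to Z_s$ in $L^4$. Hence $H_s=\sigma(Z_s,s)$, which proves (2).

Every $Y^j$ with $j>k$ vanishes on $\mathcal P_{k+1}$. So $Z=Z^k$ on that grid, for all $k\ge0$. This proves (i) and the first claim of (ii).

**Step 4: counting rounds.** Equality in the upper bound of (5) gives the schedule
$$n_k^*=m^{2^{k-1}}2^{2^k+k-3}.$$
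Let $J\ge1$ be minimal with $n\le n^*_{J+1}$. Use $n_k=n_k^*$ for $k\le J$, put $n_{J+1}=n$, and double thereafter. Doubling is allowed by (5) because $n_k\ge2^{k-1}$.

We have $n\ge(2m)^{2^{J-1}}$. This is clear for $J=1$, and follows from $n>n_J^*$ for $J\ge2$. This proves (7), and also $2^J\le2\log_2n$.

The skeleton is the restriction of $Z^J$ to $\mathcal P_{J+1}$. App. C.1 computes it exactly, using $\ell/\delta_k=2^kn_{k+1}$ evaluations in round $k$. The total is at most $2^{J+1}n\le4n\log_2n$. If $n\le n_2^*=8m^2$, then $J=1$. The process $Z^1$ is Gaussian because $H^1$ is deterministic.

**Step 5: the discretized residual.** Let $\underline s$ be the last node not exceeding $s$. For a function $G$, write $\partial G_s=G(Z_s,s)-G(Z_{\underline s},\underline s)$. Then
$$\widehat R-R=\int_0^\ell\partial(\nabla\varphi)_s\cdot(\beta_s\,\mathrm ds+H_s\,\mathrm dW_s)-\int_0^\ell\partial(F_\varphi)_s\,\mathrm ds.$$
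Let $w(s)=\int_I\|\dot\gamma\|$, where $I$ is the skeleton cell containing $s$. By (15), both differences have $L^4$ norm at most $C'(\sqrt{\Delta t}+w(s))$.

We have $\int w^2\le\Delta t\,(\int\|\dot\gamma\|)^2\le C\Gamma^2\Delta t$. For $y\ge0$, Hölder's inequality on each cell gives
$$\int wy\le\sqrt{\Delta t}\sum_I\|\dot\gamma\|_{L^{4/3}(I)}\|y\|_{L^{4/3}(I)}\le\sqrt{\Delta t}\,\Gamma\|y\|_{L^{4/3}}.$$
Here the last step uses Cauchy–Schwarz and the fact that the $2$-norm of a sequence is at most its $4/3$-norm.

Taking $y(s)=\|\beta_s\|_4$ bounds the $L^2$ norm of the $\beta$ term by $C'\sqrt{\Delta t}\,\|\beta\|_*\le C'\sqrt{m\Delta t}$. By the Itô isometry and the bound on $\int w^2$, the other two terms have $L^2$ norm at most $C'\sqrt{\Delta t}$. This proves (iii). □

### B.3 Confinement and validity

*Proof of Theorem 2.4.* Let $Y=Z-\gamma$. Since $\|D^k\|\le2M$, Lemma B.1 gives
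$$\|Y_t-Y_s\|_{72}\le6c_{72}M\sum_k\min\{|t-s|,\Delta_k\}^{1/2}\le C(M)\Delta_1^{1/12}|t-s|^{5/12}.$$
As $3/8<5/12-1/72$, Kolmogorov's criterion yields
$$\big\|[Y]_{3/8}\big\|_{72}\le C(M,T)\Delta_1^{1/12}.\tag{16}$$
We can therefore choose $\kappa=\kappa(M,T)$ so that
$$G=\{[Y]_{1/3}\le\kappa\Delta_1^{1/12}\}$$
has probability at least $1/2$, for every window, guide and schedule. On $G$,
$$\|Y_t\|\le\kappa\Delta_1^{1/12}\operatorname{dist}(t,\mathcal P_1)^{1/3}\le\varrho(t).\tag{17}$$
Let $A$ be the acceptance event, and let $E\subset A$ be the event that (9) also holds. Since $G\subset E$, both events have probability at least $1/2$.

**Step 1: conditioning.** Conditioning on an event of probability at least $1/2$ costs relative entropy at most $\log2$. By fact 3, $Z$ remains admissible, with drift $\beta+\sigma u$. A budget $K$ becomes at most
$$2K+M\sqrt{2T\log2}.\tag{18}$$
Thus $\mathbb Q_0=\operatorname{Law}(Z\mid E)$ is admissible, satisfies (9), and has budget $C\Gamma\sqrt m$.

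**Step 2: accepted paths rarely violate (9).** On $A\setminus E$, pick $t$ with $\|Y_t\|>2\varrho(t)$. Let $s$ be the adjacent node in the direction of the nearer endpoint of the window. With $\theta=\min\{t,\ell-t,\Delta_1\}$, we have $\varrho(s)\le\varrho(t)$ and $|t-s|\le\min\{\Delta t,\theta\}$. Hence
$$\kappa\Delta_1^{1/12}\theta^{1/3}<\|Y_t-Y_s\|\le[Y]_{3/8}\,\Delta t^{1/24}\theta^{1/3}.$$
By (16) and Markov's inequality, $q:=\mathbb P(A\setminus E\mid A)\le Cn^{-3}$.

**Step 3: reconnecting the exceptional skeletons.** This step serves only to define the path law and is never run by the sampler. It is omitted if $q=0$.

Draw a skeleton from its law given $A\setminus E$, and reveal it at time zero. Let $y$ be the piecewise linear interpolant of its deviations from $\gamma$. Since $\varrho$ is concave, $\|y_t\|\le\varrho(t)$.

On each skeleton cell, independently run (6) with one hop and guide $\gamma+y$, conditioned on its own event $G$. Concatenate the pieces and call the resulting law $\mathbb Q_1$. By Step 1 it is admissible, and it has the skeleton that was drawn. By (17), its paths deviate from $\gamma+y$ by at most
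$$\kappa\,\Delta t^{1/12}\operatorname{dist}(t,\{s_j\})^{1/3}\le\varrho(t),$$
so they satisfy (9).

On each cell, $\|\dot y\|_{L^{4/3}}\le2\kappa\ell^{5/12}\Delta t^{-1/4}\le Cn^{1/4}$. By Theorem 2.2(i) and (18), $\mathbb Q_1$ has budget $C\Gamma n^{5/4}$.

**Step 4: mixing.** Let $\mathbb Q=(1-q)\mathbb Q_0+q\mathbb Q_1$, with the component revealed at time zero. This law is admissible and satisfies (9). Its skeleton has exactly the law of the original skeleton given $A$. Its budget is at most $C\Gamma(\sqrt m+qn^{5/4})\le C\Gamma\sqrt m$.

Under $\mathbb Q_0$, the bound (8) increases by a factor of at most two. Under $\mathbb Q_1$, the paths lie in a compact set independent of $m$ and $n$. Hence $|\widehat R|\le C'n$, and $|R|\le C'$ by (3). This component contributes at most $C'qn^2\le C'/n$ to the mean-square error. □

*Proof of Proposition 2.5.* A solution has zero loss by (3). Conversely, suppose the loss vanishes. Continuity and full support give the terminal and boundary conditions, so substituting $g$ at an anchor changes nothing. By (3), the integral of $\rho_\varphi$ along the path vanishes almost surely.

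Fix $(x,t)\in\Omega\times[0,T)$ and $\varepsilon>0$. Exhaustiveness and (9) provide a path with vanishing integral, with $|t_0-t|<\varepsilon$, and with
$$\|Z_s-x\|\le\varepsilon+2\kappa(T\varepsilon)^{5/12}$$
outside a set of times of measure at most $\varepsilon$. Since $\rho_\varphi$ is bounded and continuous, letting $\varepsilon\to0$ gives
$$\int_t^{(t+\ell)\wedge T}\rho_\varphi(x,s)\,\mathrm ds=0.$$
Summing over the starting times $t,t+\ell,\dots$ gives $\int_t^T\rho_\varphi(x,s)\,\mathrm ds=0$. Differentiating in $t$ gives $\rho_\varphi(x,t)=0$. □

### B.4 Proof of Theorem 2.7

We hide independent random fields in $\sigma$ at spatial scales $\eta_1\gg\eta_2\gg\cdots$. Increments of an admissible path must correlate with these fields. We show that an algorithm can therefore locate its path at scale $\eta_{k+1}$ only after querying near it at scale $\eta_k$.

Let $C_0$ be a sufficiently large absolute constant, and let $P$ be the least power of two with $P\ge C_0K\log(nN)$. Put
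$$k_*=\Big\lfloor\log_2\frac{\log n}{9\log P}\Big\rfloor.$$
It suffices to prove $J\ge k_*$. We may assume $k_*\ge1$, so that $n\ge P^{18}$ and $2^{k_*}\le\log n$.

Set $d=k_*n$, and index coordinates by pairs $(k,i)$ with $k\le k_*$ and $i\le n$. Define
$$\eta_1=1,\qquad\tau_k=\eta_k^2/P^8,\qquad\eta_{k+1}=\tau_k/P.$$
Then $\eta_{k+1}=P^{-9(2^k-1)}\ge1/n$ for $k\le k_*$. Each of $\tau_1,\dots,\tau_{k_*}$ is a positive multiple of $1/n$, and their sum is below $1/2$.

**Step 1: the random coefficient.** On the lattice $n^{-2}\mathbb Z^d\cap[-n,n]^d$, take independent $\mathbb R^n$-valued fields $\xi_1,\dots,\xi_{k_*}$. The coordinates of $\xi_k$ are independent centered Gaussian fields with covariance
$$e^{-\|v-v'\|^2/\eta_k^2}+\nu_k\mathbf 1_{v=v'},\qquad\nu_k=n^{-4}\eta_k^{-2}\in[n^{-4},1].$$
Use the standard Kuhn triangulation of the lattice. Each simplex has vertices $v_0,\dots,v_d$ obtained by taking one lattice step along each axis, in some order. Extend $\xi_k$ affinely on each simplex, and then to $\mathbb R^d$ by composing with the projection onto the cube.

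Let $u_k$ be $\xi_k$ with each coordinate clipped to $[-1,1]$. Let $\sigma(x)$ be diagonal with entries
$$\sigma_{k,i}(x)=\frac{1+(\eta_k/P)\,u_{k,i}(x)}{2\sqrt d}.$$
Then $\sigma$ is invertible and $\|\sigma\|\le1$.

Let $\mathcal E$ be the event that, for all $k$,
$$\operatorname{Lip}(\xi_k)\le P\sqrt n/\eta_k,\qquad\sup\|\xi_k\|\le P\sqrt n.$$
On $\mathcal E$ we have $\operatorname{Lip}(\sigma)^2\le k_*n/(4d)<1$, so $\sigma$ belongs to the class in the theorem. We claim that $\mathbb P(\mathcal E)\ge19/20$.

Along $v_0,\dots,v_d$, one coordinate of $\xi_k$ has covariance $\theta^{|i-j|}+\nu_k\mathbf 1_{i=j}$, where $\theta=e^{-\nu_k}$. Its successive differences have variance $2(1-\theta)+2\nu_k$. Their covariance at lag $l\ge1$ is $-(1-\theta)^2\theta^{l-1}-\nu_k\mathbf 1_{l=1}$. The absolute row sums of this covariance matrix are at most $8\nu_k$.

The Jacobian of $\xi_k$ on the simplex therefore has i.i.d. Gaussian rows whose covariance has operator norm at most $8\nu_kn^4=8/\eta_k^2$. Apply fact 4 with $y=4\sqrt{d\log n}$. Except with probability $n^{-8d}$, the Jacobian has operator norm at most $17\sqrt{d\log n}/\eta_k\le P\sqrt n/\eta_k$. The same fact bounds $\|\xi_k(v)\|$ by $P\sqrt n$ at a given vertex, with the same failure probability. There are at most $n^{6d}$ simplices and at most $n^{6d}$ vertices, so a union bound proves the claim.

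**Step 2: a test statistic.** Put $\mu_k=\sqrt{\tau_k/(2\pi d)}$. For $x,w\in\mathbb R^d$, define
$$y_k(w)=(|w_{k,i}|-\mu_k)_{i\le n},\qquad\Phi_k(x,w)=n^{-1/2}\langle u_k(x),y_k(w)\rangle.$$
Then $\Phi_k$ is $1$-Lipschitz in $w$, and $\|y_k(w)\|\le\|w\|+\sqrt{\tau_k}$.

**Step 3: the statistic is small at unexplored points.** We may assume that the algorithm respects its limits on rounds and evaluations for every $\sigma$. Treat its $n+1$ outputs as queries in round $J+1$. Replace each query by the vertices of a simplex containing its projection, and reveal all fields at those vertices. This determines the original answers and uses at most $N'=Nn^4$ vertices.

The *history* before round $j$ consists of the algorithm's random seed and all values revealed earlier. It determines the vertices of round $j$. Call such a vertex $v$ *$k$-fresh* if its distance from every vertex of an earlier round is at least $P\eta_k/2$.

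Given the history, the coordinates of $\xi_k(v)$ are independent Gaussians with mean vector $X^\top\Sigma^{-1}c$ and common variance $1+\nu_k-c^\top\Sigma^{-1}c$. Here the rows of $X$ are the values of $\xi_k$ at the distinct earlier vertices, $\Sigma$ is the covariance kernel on those vertices, and $c$ lists their covariances with $v$. The formula holds under adaptive queries by induction on the rounds, since each batch is a function of the preceding history.

The term $\nu_k\mathbf 1_{v=v'}$ gives $\|\Sigma^{-1}\|_{\rm op}\le n^4$. Freshness gives $\|c\|\le\sqrt{N'}e^{-P^2/4}$. If the revealed values obey the size bound in $\mathcal E$, then $\|X\|\le P\sqrt{nN'}$. For such a history and a $k$-fresh $v$, the mean vector has norm at most $1$ and the variance is at least $1/2$.

Clipping is odd and $1$-Lipschitz, so the conditional mean of $u_k(v)$ also has norm at most $1$. Each $u_{k,i}(v)^2$ has conditional mean at least $\mathbb P(|\mathcal N(0,\frac12)|\ge1)>1/7$. For any vector $y$ determined by the history, Hoeffding's inequality gives the conditional bounds
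$$\mathbb P\big(\langle u_k(v),y\rangle>P\|y\|\big)\le e^{-(P-1)^2/2},\qquad\mathbb P\big(\|u_k(v)\|^2<n/9\big)\le e^{-n/500}.$$

Take a union bound over at most $k_*N'^2$ triples $(k,v,v')$, and use $n^{-1/2}\le\sqrt{\tau_k}$. On $\mathcal E$, outside an event of probability $1/20$, we obtain
$$\|u_k(v)\|\ge\sqrt n/3,\qquad\Phi_k(v,v'-v)\le P\sqrt{\tau_k}\,\big(\|v'-v\|+\sqrt{\tau_k}\big)\tag{19}$$
for every $k$, every $k$-fresh $v$, and every vertex $v'$ of the same or an earlier round.

**Step 4: the statistic is large along admissible paths.** Fix fields in $\mathcal E$ and an admissible $Z$ with $Z_0=0$ and budget $K$. Since $\sigma$ is invertible, Lévy's characterization gives $Z=A+\int\sigma(Z)\,\mathrm dW$, where $W$ is a Brownian motion and $A$ has expected variation at most $K$.

Independently, choose $t_*$ uniformly among the nodes in $[0,1/2)$. Define
$$\Theta_1=\{t_*\},\qquad\Theta_{k+1}=\Theta_k\cup(\Theta_k+\tau_k).$$
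Consider $t\in\Theta_k$ at a fixed offset from $t_*$, and write $\tau=\tau_k$ and $w=Z_{t+\tau}-Z_t$.

Each grid cell lies in $[t,t+\tau]$ with probability at most $2\tau$. The expected variation of $A$ on this interval is therefore at most $2K\tau$. Doob's inequality gives
$$\mathbb E\sup_{s\in[t,t+\tau]}\|Z_s-Z_t\|\le2\sqrt\tau+2K\tau\le4K\sqrt\tau.$$
Put $w^0=\sigma(Z_t)(W_{t+\tau}-W_t)$. Lenglart's inequality and $\operatorname{Lip}(\sigma)\le1$ then give $\mathbb E\|w-w^0\|\le12K\tau+2K\tau$.

Condition on $t_*$ and on the past at time $t$. Since $\eta_k/P=P^3\sqrt\tau$, the variable $\Phi_k(Z_t,w^0)$ has mean
$$\frac{\mu_k\eta_k}{P\sqrt n}\|u_k(Z_t)\|^2=\frac{P^3\tau}{\sqrt{2\pi k_*}}\,\frac{\|u_k(Z_t)\|^2}{n}$$
and variance at most $\tau/d\le\tau^2$. So $\Phi_k(Z_t,w)$ differs from this mean by at most $15K\tau$ in $L^1$.

There are fewer than $2^{k_*}$ pairs $(k,t)$ with $k\le k_*$ and $t\in\Theta_k$. Also, $\mathbb E\sup\|Z\|\le K+2$. By Markov's inequality, with probability at least
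$$1-19K2^{k_*}/P-(K+2)/n\ge9/10,$$
all nodes lie in the cube and every such pair satisfies
$$\|w\|\le P\sqrt{\tau_k},\qquad\Phi_k(Z_t,w)\ge\frac{P^3\tau_k}{\sqrt{2\pi k_*}}\,\frac{\|u_k(Z_t)\|^2}{n}-P\tau_k.\tag{20}$$

For fixed fields, this event depends only on the skeleton and $t_*$. It therefore holds for the algorithm's output with probability at least $2/5$. Since $\frac{19}{20}\cdot\frac25>\frac1{20}$, there is a realization in which $\mathcal E$ and (19) hold, and the output lies in the cube and satisfies (20). Fix this realization, and denote the output by $(z_t)$.

**Step 5: one scale per round.** For $k\le k_*+1$, let $j_k(t)$ be the first round containing a vertex within distance $P\eta_k$ of $z_t$. The simplices have diameter $\sqrt d\,n^{-2}\le1/n$, so $1\le j_k(t)\le J+1$. We claim that
$$\max\{j_{k+1}(t),\,j_{k+1}(t+\tau_k)\}>j_k(t)\qquad(k\le k_*,\ t\in\Theta_k).\tag{21}$$

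Suppose this fails, and let $j=j_k(t)$. Since $j_{k+1}(t)\ge j_k(t)$ always holds, we have $j_{k+1}(t)=j$. Recall that $P\eta_{k+1}=\tau_k$. There are thus a vertex $v$ of round $j$ and a vertex $v'$ of round at most $j$ with
$$\|v-z_t\|\le\tau_k,\qquad\|v'-z_{t+\tau_k}\|\le\tau_k.$$
Every vertex of an earlier round is farther than $P\eta_k$ from $z_t$. Hence $v$ is $k$-fresh, and (19) applies.

On $\mathcal E$,
$$n^{-1/2}\|u_k(z_t)-u_k(v)\|\le P\tau_k/\eta_k=P^{-3}\sqrt{\tau_k}.$$
In particular, $\|u_k(z_t)\|\ge\sqrt n/4$. With $w=z_{t+\tau_k}-z_t$, Step 2, (19) and $\|w\|\le P\sqrt{\tau_k}$ give
$$\Phi_k(z_t,w)\le\Phi_k(v,v'-v)+2\tau_k+P^{-3}(P+1)\tau_k\le\big(P(P+3)+3\big)\tau_k\le2P^2\tau_k.$$
On the other hand, (20) and $P\ge C_0k_*$ give
$$\Phi_k(z_t,w)\ge\Big(\frac{P^3}{16\sqrt{2\pi k_*}}-P\Big)\tau_k>2P^2\tau_k.$$
This contradiction proves (21).

Starting from $j_1(t_*)\ge1$ and applying (21) $k_*$ times yields a time $t$ with $j_{k_*+1}(t)\ge k_*+1$. Hence $J\ge k_*$. □

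## C NUMERICAL ASPECTS

### C.1 The exact sampler

Use the schedule from Step 4 of App. B.2, and call the grid of mesh $\delta_J$ the fine grid. For a fine cell $I$ and $k\le J$, let $v_k$ be the right endpoint of the $\mathcal P_k$-cell containing $I$. Whenever $I$ does not end at $v_k$, put
$$\zeta_{I,k}=\int_I\frac{\mathrm dW_s}{v_k-s},\qquad\text{so that}\qquad\operatorname{Cov}(\zeta_{I,k},\zeta_{I,j})=\int_I\frac{\mathrm ds}{(v_k-s)(v_j-s)}\;\mathrm{Id}.$$
These vectors are jointly Gaussian and independent across fine cells. Their covariances are elementary and do not depend on $\sigma$.

For $k\le J$, the matrix $H^k-H^{k-1}$ has a constant value $D^k_I$ on $I$. Thus, at a fine node $t$ in a cell $[u,v)$ of $\mathcal P_k$,
$$Z^k_t=Z^{k-1}_t+(v-t)\sum_{I\subset[u,t)}D_I^k\,\zeta_{I,k}.\tag{22}$$
This identity is exact. Every point at which $H^{k+1}$ evaluates $Z^k$, for $k<J$, is a fine node.

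**Algorithm 1** (Pinned Picard bridge)

1. Draw all $\zeta_{I,k}$ in parallel. Set $Z^0=\gamma$ and $H^0=0$.
2. For $k=1,\dots,J$, evaluate $H^k$ from (6) in one batch, and update the fine grid by the cumulative sums (22).
3. Return $Z^J$ at $s_0,\dots,s_n$. For a confined bridge, repeat until the test of Theorem 2.4 is passed. This takes at most two attempts on average.

### C.2 Scope and open directions

The sampler produces an admissible law, which in general is not the law of the diffusion generated by $L$. Assumption (4) includes Hölder continuity in time, which the state-independent bridges of Anonymous (2027) do not need. Proposition 2.5 concerns the continuous residual, and the discretized residual retains the error (8). The confined law depends on $n$, although its drift bound does not, and we have not optimized the tube exponents.

For a fixed drift budget, our upper and lower bounds differ by $O(\log\log\log n)$ rounds. The lower bound uses a dimension that grows with $n$ and makes no claim for fixed $d$. The effect of the sampler on training time remains to be measured.
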